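# Maximum Causal Entropy Inverse Reinforcement Learning for Finite Mean-Field Games with Inexact Expert Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum causal entropy inverse reinforcement learning in average-reward mean-field games with $n$ state-action pairs and linear rewards. The existing convergence theorem for dual gradient descent needs exact expert statistics, a spanning condition and a dual minimiser. We remove all three requirements.

Suppose the constraint data are known up to a given error $\varepsilon$, and let $\chi$ be a condition number of the true data, with $\chi\varepsilon\le1/4$. Early-stopped gradient descent recovers the maximum entropy occupation measure with $\ell_1$ error $O(\chi\varepsilon\log(n/(\chi\varepsilon)))$. In the worst case, no Boltzmann distribution of the estimated model avoids the factor $\log(1/\varepsilon)$. A debiased algorithm, which does not need to know $\chi$, has error $O(\chi\varepsilon\log n)$. This is optimal in the worst case up to an absolute constant. For normalised Lipschitz models and $N$ independent expert samples, it attains the minimax rate $\chi\log n/\sqrt N$.

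## 1 Introduction

In a stationary mean-field game (MFG), each agent interacts with the population through its state distribution. Inverse reinforcement learning (IRL) starts from the behaviour of an expert in equilibrium and looks for a policy that explains it.

The source [1] writes the average-reward maximum causal entropy problem as a convex program over occupation measures. Its main theorem states that gradient descent on the log-partition dual converges linearly. The same approach is developed in [2], and its discounted version in [3].

That theorem has three restrictions.

- It needs the vectors $(f(x,a,\mu_E),p(\cdot|x,a,\mu_E),e_x)$ to span the parameter space. As stated in [1], this cannot hold, because the last two blocks have equal coordinate sums.
- It needs a dual minimiser, which exists only when the optimal occupation measure has full support.
- It needs the mean-field term $\mu_E$ and the feature expectations exactly. This is also assumed in [2].

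The last restriction is our main concern. Since $\mu_E$ is an argument of $f$ and $p$, estimating it perturbs the constraint matrix as well as the right-hand side. The estimated problem can be infeasible. Even when it is feasible, its solution can remain at distance $1$ from the true one as the estimation error tends to zero.

Several earlier works treat inexact moments. Straszak and Vishnoi [4] prove a stability bound of order $\sqrt\varepsilon$, up to logarithms, for a fixed feature set; see also Dudík, Phillips and Schapire [5]. For an early-stopped entropic iteration, Burger, Resmerita and Benning [6] obtain $L^1$ error $O(\sqrt\varepsilon)$ under a source condition. Dual gradient methods with noisy data are studied in [7], approximate operators in [8], and gradient methods for infeasible problems in [9]. For inverse MFGs, Liao, Fang, Yang and Tarokh [10] estimate reward parameters at rate $\tilde O(N^{-1/2})$ in entropy-regularised games, whose equilibrium policies have full support. We allow every entry of the constraints to be perturbed, and we assume nothing about rank or support.

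### 1.1 Contributions

Let $\varepsilon$ be a known bound on the data error, and let $\chi$ be the condition number defined in Section 2.3.

1. **Gradient descent.** Theorem 5 bounds the error of every iterate computed from inexact data, with explicit constants. Each of its three terms is necessary (Proposition 6).
2. **An optimal algorithm.** For $\chi\varepsilon\le1/4$, two runs of gradient descent with a linear-algebra correction between them give error $O(\chi\varepsilon\log n)$ (Theorem 7). This is our main result.
3. **Minimax rates.** Theorem 10 gives a matching lower bound, including the factor $\log n$. Together with Theorem 9, it determines the minimax rate from independent samples in normalised Lipschitz models.

The number $\chi$ is always finite but can be exponentially large in the dimension. Our bounds therefore improve the dependence on $\varepsilon$ in [4] without giving its polynomial constants.

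### 1.2 Organisation

Section 2 sets up the problem and Section 3 proves three estimates for the dual. Sections 4 and 5 analyse the two algorithms. Section 6 treats finite samples and lower bounds.

## 2 Preliminaries

### 2.1 Mean-Field Game and Inverse RL

Let $\mathcal X$ and $\mathcal A$ be finite. Put $Z=\mathcal X\times\mathcal A$ and $n=|Z|$. The game has transition kernel $p(\cdot|x,a,\mu)$, and its unknown reward is linear in a feature vector $f(x,a,\mu)$.

The expert plays a mean-field equilibrium $(\pi_E,\mu_E)$. That is, $\pi_E$ maximises the average reward against $\mu_E$, and $\mu_E$ is invariant under $\pi_E$. Let $\langle f\rangle$ be the expert's feature expectation. For $z=(x,a)$ define

$$\psi_z=\big(f(z,\mu_E)-\langle f\rangle,\;p(\cdot|z,\mu_E)-\mu_E,\;e_x-\mu_E\big)\in\mathbb R^m,$$

where $e_x$ is the indicator vector of $x$. Let $\Psi$ be the matrix with columns $\psi_z$.

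The state marginal is fixed by the constraints, so causal entropy differs from the Shannon entropy $H(\nu)$ by a constant. The convex problem of [1] is therefore

$$\text{(OPT)}\qquad\text{maximise } H(\nu)\ \text{ over }\nu\in\mathcal P(Z)\ \text{ subject to }\Psi\nu=0 .$$

The expert's occupation measure is feasible. Let $\nu^*(x,a)=\mu_E(x)\pi^*(a|x)$ be the unique solution. If $\pi_\nu$ is the conditional law of the action under any $\nu\in\mathcal P(Z)$, the triangle inequality gives

$$\sum_x\mu_E(x)\,\|\pi_\nu(\cdot|x)-\pi^*(\cdot|x)\|_1\le2\|\nu-\nu^*\|_1 .$$

It is thus enough to estimate $\nu^*$.

### 2.2 Dual Objective

Define the dual objective and the Boltzmann distributions by

$$h(\lambda)=\log\sum_z e^{\langle\lambda,\psi_z\rangle},\qquad \nu_\lambda(z)=e^{\langle\lambda,\psi_z\rangle-h(\lambda)} .$$

When $\mu_E>0$, the objective of [1] is $h(\lambda+(0,0,\log\mu_E))-H(\mu_E)$. The two gradient iterations therefore differ only by a shift of the starting point.

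We use the standard duality identity $\inf h=H(\nu^*)$, derived in [1] from Sion's minimax theorem. It gives

$$h(\lambda)-H(\nu^*)=\mathrm{KL}(\nu^*\|\nu_\lambda).\tag{1}$$

By Pinsker's inequality, $\nu^*$ is a limit of Boltzmann distributions.

### 2.3 Inexact Statistics

Unmarked norms are Euclidean, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

**Assumption 1.** The learner is given $\varepsilon\ge0$ and a matrix $\hat\Psi$ with $\|\hat\psi_z-\psi_z\|\le\varepsilon$ for every $z$.

This covers errors in $\mu_E$, $\langle f\rangle$, $f$ and $p$. It implies

$$\|\hat\Psi y-\Psi y\|\le\varepsilon\|y\|_1,\qquad|\hat h(\lambda)-h(\lambda)|\le\varepsilon\|\lambda\|,\tag{2}$$

where $\hat h$ and $\hat\nu_\lambda$ are defined from $\hat\Psi$.

For $S\subseteq Z$, let $\mathbb R^S_0$ be the space of vectors supported on $S$ with coordinate sum zero. Call $S$ *independent* if $\Psi$ is injective on $\mathbb R_0^S$, that is, if $(\psi_z)_{z\in S}$ is affinely independent. We exclude the trivial case in which all $\psi_z$ coincide, so $n\ge2$.

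**Definition.** The condition number of $\Psi$ is

$$\chi=\max\Big\{\frac{\|y\|_1}{\|\Psi y\|}:\ S\text{ independent},\ 0\ne y\in\mathbb R_0^S\Big\}.$$

We write $\sigma=\chi\varepsilon$.

This is a Hoffman-type constant [11], related to the circuit imbalance measures surveyed in [12]. It is unchanged by a common translation of the columns, so it depends on the expert only through $\mu_E$. Nothing is assumed about the condition number of $\hat\Psi$.

A function $z\mapsto\langle u,\psi_z\rangle+c$ is called *$\Psi$-affine with slope $u$*, and similarly for $\hat\Psi$. Sections 3–5 apply to any matrix $\Psi$ for which (OPT) is feasible.

## 3 Estimates for the Dual

We twice use the following fact. A vertex of a polyhedron $\{y\in\mathbb R^Z_0:\Psi y=u\}$, with a sign restriction on each coordinate, has independent support. Otherwise it could be moved in both directions along a kernel vector. Every such vertex satisfies $\|y\|_1\le\chi\|u\|$.

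**Lemma 1 (Error bound).** For every $\lambda$, $\ \|\nu_\lambda-\nu^*\|_1\le\chi\|\Psi\nu_\lambda\|$.

*Proof.* Let $d=\nu_\lambda-\nu_{\lambda'}$. The function $g=\log\nu_\lambda-\log\nu_{\lambda'}$ is $\Psi$-affine and has the same signs as $d$. Consider

$$P=\{y\in\mathbb R_0^Z:\ \Psi y=\Psi d,\ \ y_zd_z\ge0\ \forall z,\ \ y_z=0\text{ if }d_z=0\}.$$

A recession direction $c$ of $P$ satisfies $0=\langle c,g\rangle=\sum_z|c_z||g_z|$, so $c=0$. Hence $d$ is a convex combination of vertices of $P$, and $\|d\|_1\le\chi\|\Psi d\|$. Now let $\nu_{\lambda'}\to\nu^*$. ∎

Short approximate minimisers were constructed in [4, 13] in terms of the facets of the moment polytope. We need a version in terms of $\chi$.

**Lemma 2 (Short approximate minimiser).** For every $T>0$ there is $u$ with $\|u\|\le\chi T/2$ and $h(u)\le H(\nu^*)+ne^{-T}$.

*Proof.* Fix $\lambda$ and put $\ell=\log\nu_\lambda\le0$. Among $\Psi$-affine functions $L=\langle u,\psi\rangle+c$ with

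$$\ell\le L\le\max\{\ell,-T\},$$

choose one that minimises $\|u\|^2$. The set is nonempty because it contains $\ell$.

The optimality conditions give $u=\Psi y$ with $y\in\mathbb R_0^Z$, where $y_z>0$ implies $L_z\le0$ and $y_z<0$ implies $L_z\ge-T$. Passing to a vertex with the same sign restrictions, we may assume $\|y\|_1\le\chi\|u\|$. Then

$$\|u\|^2=\langle y,L\rangle\le T\|y\|_1/2\le\chi T\|u\|/2 .$$

Moreover, $c=\langle\nu^*,L\rangle\ge\langle\nu^*,\ell\rangle=-h(\lambda)$ and $\sum_z e^{L_z}\le1+ne^{-T}$. Therefore

$$h(u)=\log\sum_ze^{L_z}-c\le h(\lambda)+ne^{-T}.$$

Let $h(\lambda)\to\inf h$ and use compactness of the ball. ∎

**Lemma 3 (Reprojection).** Let $\nu\in\mathcal P(Z)$ be strictly positive. There is $d\in\mathbb R_0^Z\cap\ker\Psi$ with $d\le\nu$ such that $J=\langle d,\log\nu\rangle$ satisfies

$$\|d\|_1^2\le J,\qquad\sum_z\frac{(d_z^+)^2}{\nu_z}\le J,\qquad\|\nu-\nu^*\|_1\le\sqrt J+\chi\|\Psi\nu\| .$$

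In particular, under Assumption 1, for every $\lambda$,

$$\|\hat\nu_\lambda-\nu^*\|_1\le\varepsilon\|\lambda\|+\chi\big(\|\nabla\hat h(\lambda)\|+\varepsilon\big).\tag{3}$$

*Proof.* Let $\nu^\circ$ maximise entropy subject to $\Psi\nu^\circ=\Psi\nu$. This problem has a strictly positive feasible point, so $\nu^\circ$ is a Boltzmann distribution for $\Psi$. Put $d=\nu-\nu^\circ$. Then $\langle d,\log\nu^\circ\rangle=0$, and

$$J=\sum_zd_z\log(\nu_z/\nu_z^\circ)=\mathrm{KL}(\nu\|\nu^\circ)+\mathrm{KL}(\nu^\circ\|\nu).$$

Each summand is nonnegative. The three inequalities follow from Pinsker's inequality, from $\log x\ge1-1/x$, and from Lemma 1, respectively.

For $\nu=\hat\nu_\lambda$, (2) gives $J=\langle\lambda,\hat\Psi d\rangle\le\varepsilon\|\lambda\|\sqrt J$. Since $\nabla\hat h(\lambda)=\hat\Psi\hat\nu_\lambda$, we obtain (3). ∎

## 4 Gradient Descent Algorithm

Let $\hat\Delta=\max_{z,z'}\|\hat\psi_z-\hat\psi_{z'}\|$. The Hessian of $\hat h$ is a covariance matrix of the columns, so its norm is at most $\hat\Delta^2/4$. From now on the step size satisfies

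$$\delta>0,\qquad\delta\hat\Delta^2\le4 .$$

For exact data and $n\ge3$, this includes every step size allowed in [1].

**Algorithm 1 (Gradient descent).** Choose $\lambda_0$. Iterate $\lambda_{k+1}=\lambda_k-\delta\nabla\hat h(\lambda_k)$ and set $\nu_k=\hat\nu_{\lambda_k}$.

The function $\hat h$ may be unbounded below. The next lemma allows this. Its potential function is a variant of the one used by Taylor and Bach [14].

**Lemma 4.** Let $F$ be convex with $(1/\delta)$-Lipschitz gradient, and let $\lambda_k$ be its gradient descent iterates with step $\delta$. Suppose that $G,\eta\ge0$, that $\|u\|+\|\lambda_0\|\le R$, and that

$$F(u)\le F(\lambda)+G+\eta\|\lambda\|\quad\text{for all }\lambda .$$

For $k\ge1$ put $t=\delta k$ and $W=\sqrt{(R+t\eta)^2+2tG}$. Then $\|\nabla F(\lambda_k)\|\le W/t$ and $\|\lambda_k\|\le2W$.

*Proof.* Write $g_k=\nabla F(\lambda_k)$, $D_k=F(\lambda_k)-F(u)$ and $r_k=\|\lambda_k-u\|$. Convexity gives

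$$r_{k+1}^2\le r_k^2-2\delta D_k+\delta^2\|g_k\|^2 .$$

Apply the standard inequality

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\delta2\|\nabla F(x)-\nabla F(y)\|^2$$

to consecutive iterates, in both orders. This gives

$$D_{k+1}\le D_k-\tfrac\delta2\big(\|g_k\|^2+\|g_{k+1}\|^2\big),\qquad\|g_{k+1}\|\le\|g_k\|.\tag{4}$$

Hence $V_k=\delta^2k^2\|g_k\|^2+2\delta kD_k+r_k^2$ satisfies

$$V_{k+1}-V_k\le\delta^2k(k+1)\big(\|g_{k+1}\|^2-\|g_k\|^2\big)\le0 .$$

So $V_k\le R^2$. Substituting $-D_k\le G+\eta(R+r_k)$ yields

$$t^2\|g_k\|^2+(r_k-t\eta)^2\le W^2 .$$

This bounds the gradient, and also gives $\|\lambda_k\|\le R+t\eta+W\le2W$. ∎

### 4.1 Does Gradient Descent Tolerate Inexact Statistics?

**Theorem 5.** Let Assumption 1 hold.

**(a)** For $k\ge1$ put $s=\delta k/\chi^2$ and $T=\log(n(3+s))+2\|\lambda_0\|/\chi$. Then

$$\|\nu_k-\nu^*\|_1\le\frac Ts+4\sigma T+2\sigma^2s .$$

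**(b)** Let $0<\sigma\le1/4$ and $\lambda_0=0$. Stop at the first $k$ with $\|\nabla\hat h(\lambda_k)\|\le2\varepsilon$. Then

$$k\le\frac{2\chi}{\delta\varepsilon}\log\frac n\sigma,\qquad\|\lambda_k\|\le7\chi\log\frac n\sigma,\qquad\|\nu_k-\nu^*\|_1\le9\sigma\log\frac n\sigma .$$

The rule in (b) is Morozov's discrepancy principle. It does not use $\chi$.

*Proof.* (a) Take $u$ from Lemma 2 with parameter $\log(n(3+s))$, and put $R=\chi T/2$. By (2), Lemma 4 applies to $\hat h$ with $\eta=\varepsilon$ and $G=\varepsilon R+1/(3+s)$.

Since $T\ge\log6$, we have $2t/(3+s)\le2\chi^2\le3R^2$. Thus $W\le2R+t\varepsilon$, and

$$\|\nabla\hat h(\lambda_k)\|\le\varepsilon+\chi T/t,\qquad\|\lambda_k\|\le2\chi T+2t\varepsilon.\tag{5}$$

Insert these bounds in (3).

(b) By the definition of $\chi$, distinct columns of $\Psi$ are at distance at least $2/\chi$. Hence $\hat\Delta\ge3/(2\chi)$, and

$$\delta\le2\chi^2.\tag{6}$$

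Now take $T=\log(n/\sigma)>2$ in Lemma 2, and put $R=\chi T/2\ge\chi$. Lemma 4 applies with $\eta=\varepsilon$ and $G=2\varepsilon R$, so $W\le3R+t\varepsilon$.

The stopping condition holds once $t\varepsilon\ge3R$. By (6), $\delta\varepsilon\le R$, so $t\varepsilon\le4R$ at the stopping time. Therefore $\|\lambda_k\|\le14R$. By (3), the error is at most $7\sigma T+3\sigma\le9\sigma T$. ∎

**Remark (The linear rate of [1]).** Let $\varepsilon=0$ and suppose that a dual minimiser exists, so that $\omega=\min_z\nu^*(z)>0$. A standard error-bound argument, as in [15], recovers linear convergence without a spanning condition.

By (4) and (5), $\chi\|\nabla h(\lambda_k)\|\le\omega$ from the first index $k_0$ with $T/s\le\omega$ onwards. For $k\ge k_0$, Lemma 1 gives $\nu_k\ge\omega/2$ and

$$\mathrm{KL}(\nu^*\|\nu_k)\le\sum_z\frac{(\nu_k(z)-\nu^*(z))^2}{\nu_k(z)}\le\frac{\chi^2}{\omega}\|\nabla h(\lambda_k)\|^2\le\omega .$$

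By (1), (4) and Pinsker's inequality,

$$\|\nu_k-\nu^*\|_1^2\le2\omega\big(1-\delta\omega/(2\chi^2)\big)^{k-k_0}.$$

By (4) the gradients also decay geometrically, so $\lambda_k$ converges geometrically to a minimiser.

### 4.2 Sharpness

**Proposition 6.** Each term in Theorem 5(a) is necessary, already with one state and three actions. Put $t=\delta k$ and $\lambda_0=0$.

**(i)** Let the features be $(0,0),(1,0),(2,1)$, and let $\varepsilon=0$. Whenever $t>1$, there is an expert for which $\|\nu_k-\nu^*\|_1\ge\log t/(4t)$.

**(ii)** Let $\Psi=(0,0,1)$ and $\hat\Psi=(\varepsilon/2,\varepsilon,1)$, with $0<\varepsilon\le1/8$. Then $\chi=2$, and

$$\inf_\lambda\|\hat\nu_\lambda-\nu^*\|_1\ge\frac{\varepsilon}{12}\log\frac1\varepsilon,\qquad\|\nu_k-\nu^*\|_1\ge\min\Big\{\frac14,\frac{\varepsilon^2t}{12}\Big\}.$$

*Proof.* With one state, only the feature block of $\Psi$ is nonzero. Label the actions $1,2,3$.

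(i) Put $\eta=\log t/(2t)<1/4$. The expert $(1-\eta,0,\eta)$ is optimal for the reward vector $(-1,2)$. It is the only feasible distribution, so it equals $\nu^*$.

The second coordinate of $\lambda_k$ increases by at most $\delta\eta$ per step. Hence $\nu_k(3)\le e^{\eta t}\nu_k(2)^2/\nu_k(1)$. An error of at most $\eta/2$ would give $\eta/2\le e^{\eta t}\eta^2/2$. This says $\log t\ge2\sqrt t$, which is false.

(ii) Here $\nu^*=(\frac12,\frac12,0)$. Let $D=\|\hat\nu_\lambda-\nu^*\|_1$. Both bounds hold if $D>1/4$, so assume $D\le1/4$.

The first two masses are at least $3/8$ and differ by at most $D$. Their ratio gives $\varepsilon|\lambda|\le6D$. The ratio of the last two masses gives $|\lambda|\ge\log(1/(2D))$.

If $D\le\sqrt\varepsilon/2$, these two inequalities give the first bound. Otherwise that bound is immediate. Finally, $\hat h'\ge\varepsilon/2$ everywhere, so $|\lambda_k|\ge\varepsilon t/2$. This gives the second bound. ∎

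For the same $\Psi$, the data $\hat\Psi=(0,\varepsilon,1)$ have the single feasible point $(1,0,0)$. Solving the estimated problem exactly then has error $1$ for every $\varepsilon>0$.

## 5 Debiased Gradient Descent

By Proposition 6(ii), no choice of dual solver or stopping rule removes the factor $\log(1/\varepsilon)$. A large multiplier is needed to suppress unlikely pairs, and it amplifies the data error at likely pairs. We therefore refit the log-probabilities with smaller multipliers and then restore the constraints.

Call a nonempty set $S$ *admissible* if $\|\hat\Psi y\|>\varepsilon\sqrt n\,\|y\|$ for all nonzero $y\in\mathbb R_0^S$. Let $\operatorname{vol}(S)$ be the product of the singular values of $\hat\Psi$ restricted to $\mathbb R_0^S$. We write $B-z+j$ for $(B\setminus\{z\})\cup\{j\}$. Step 2 below is a weighted form of Knuth's volume-increasing exchange method [16].

**Algorithm 2 (Debiased gradient descent).** The input is $\hat\Psi$, $\varepsilon$ and $\delta$.

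1. **First run.** Run Algorithm 1 as in Theorem 5(b), obtaining $\lambda$ and $q=\hat\nu_\lambda$. Put
$$\ell=\log q,\qquad\tau=-\ell,\qquad b=\varepsilon\|\lambda\|.$$
Call $z$ *heavy* if $\tau_z\le12\log n$, and *light* otherwise. Put $w_z=1$ for heavy $z$ and $w_z=n\tau_z$ for light $z$.

2. **Basis.** Greedily choose a maximal admissible set $B$. While an admissible exchange $B-z+j$ more than doubles $\operatorname{vol}(B)/\prod_{i\in B}w_i$, make that exchange. Then, for $j\notin B$, put
$$B_j=\{z\in B:B-z+j\text{ admissible}\},\qquad Y_j=1+\sum_{z\in B_j}\frac{\operatorname{vol}(B-z+j)}{\operatorname{vol}(B)} .$$
If some $B_j$ is empty, return $q$. Let $B_H$ be the union of the $B_j$ over heavy $j\notin B$.

3. **Refit.** For $j\notin B$, let $L_j$ be the $\hat\Psi$-affine function that equals $\ell$ on $B_H\cup B_j$ and whose slope $u_j$ has least norm. Put $m_j=0$ for heavy $j$ and $m_j=4\varepsilon Y_j\|u_j\|$ for light $j$. Define
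$$\ell'_z=\ell_z\quad(z\in B),\qquad\ell'_j=L_j(j)+m_j\quad(j\notin B).$$
Let $q'$ be the distribution proportional to $e^{\ell'}$, and put $G=\mathrm{KL}(q\|q')$. If $G>b$, return $q$.

4. **Second run.** Apply gradient descent with step $\delta$ to $F(\xi)=\log\sum_zq'_ze^{\langle\xi,\hat\psi_z\rangle}$. Start at $0$ and stop when $\|\nabla F(\xi)\|\le3\varepsilon$. Put $\nu_z=q'_ze^{\langle\xi,\hat\psi_z\rangle-F(\xi)}$.

5. **Safeguard.** Return the point of the segment $[q,\nu]$ at $\ell_1$ distance $\min\{b,\|\nu-q\|_1\}$ from $q$.

**Theorem 7.** Let Assumption 1 hold with $0<\chi\varepsilon\le1/4$. The output $\tilde\nu$ of Algorithm 2 satisfies

$$\|\tilde\nu-\nu^*\|_1\le C\,\chi\,\varepsilon\log n$$

for an absolute constant $C$. The algorithm takes $O\big(\frac{\chi}{\delta\varepsilon}\log\frac n{\chi\varepsilon}\big)$ gradient steps. Its remaining work, in exact real arithmetic, is polynomial in $n$, $m$ and $\log(\hat\Delta/\varepsilon)$.

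*Proof.* Theorem 5(b) and (3) give

$$b\le7\sigma\log(n/\sigma),\qquad\|q-\nu^*\|_1\le b+3\sigma.\tag{7}$$

**Termination and cost.** Jensen's inequality gives

$$F(\xi)\ge-G+\langle\xi,\hat\Psi q\rangle\ge-G-2\varepsilon\|\xi\| .$$

Since $F(0)=0$, Lemma 4 applies with $u=0$, $R=0$ and $\eta=2\varepsilon$. It gives $\|\nabla F\|^2\le4\varepsilon^2+2G/t$. The second run therefore stops with $t\le G/\varepsilon^2+\delta$.

Put $\Gamma=G+2\sigma^2$. By (6), $t\varepsilon^2\le\Gamma$, so $(\varepsilon W)^2\le6\Gamma^2$. Thus the final $\xi$ satisfies

$$\varepsilon\|\xi\|\le5\Gamma,\qquad\mathrm{KL}(\nu\|q')=\langle\xi,\hat\Psi\nu\rangle-F(\xi)\le26\Gamma.\tag{8}$$

Step 4 is reached only if $G\le b$. Together with (6) and (7), this proves the bound on gradient steps.

The singular values of an admissible set lie between $\varepsilon\sqrt n$ and $\hat\Delta\sqrt n$. Also $\tau_z\le\log n+\hat\Delta b/\varepsilon$, and $b\lesssim\log n$ by (7). Hence Step 2 makes $O(n\log(n\hat\Delta/\varepsilon))$ exchanges. Each exchange and each refit is a linear-algebra computation of polynomial size.

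**Reduction to small $\sigma$.** Let $p_0$ be a large absolute constant. The output is always within $b$ of $q$. If $\sigma>n^{-p_0}$, then (7) already proves the theorem.

From now on assume $\sigma\le n^{-p_0}$. Then $b\lesssim\sigma^{3/4}$. We take $p_0$ large enough that

$$\sigma(1+\sqrt n)<1,\qquad\Big(\frac{1+\sigma}{1-\sigma}\Big)^n\le2,\qquad\rho:=40n^2b\le\frac18,$$

and enlarge it once more at (13).

**Step 2 finds the true dependencies.** If $S$ is dependent, some nonzero $y\in\mathbb R_0^S$ has $\|\hat\Psi y\|\le\varepsilon\|y\|_1\le\varepsilon\sqrt n\|y\|$. If $S$ is independent, then

$$(1-\sigma)\|\Psi y\|\le\|\hat\Psi y\|\le(1+\sigma)\|\Psi y\|\qquad(y\in\mathbb R_0^S),\tag{9}$$

and $\|\Psi y\|\ge\|y\|/\chi$. So the admissible sets are exactly the independent sets, and $B$ is an affine basis for the columns of $\Psi$.

For $j\notin B$, let $c_j$ be the unique vector in $\mathbb R_0^{B\cup\{j\}}\cap\ker\Psi$ with $c_j(j)=1$. Its support is $B_j\cup\{j\}$, so $B_j$ is nonempty.

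By Cramer's rule, $|c_j(z)|$ is the ratio of the volumes of $B-z+j$ and $B$, computed from $\Psi$. By (9), the ratio computed from $\hat\Psi$ is correct within a factor $2$ for $z\in B_j$. The termination condition of Step 2 now gives

$$|c_j(z)|\le\frac{4w_j}{w_z},\qquad\|c_j\|_1\le4nw_j,\qquad\tfrac12\|c_j\|_1\le Y_j\le2\|c_j\|_1.\tag{10}$$

**The refitted slopes are small.** Fix $j\notin B$ and put $S=B_H\cup B_j$. Minimality of $u_j$ gives $u_j=\hat\Psi y$ for some $y\in\mathbb R_0^S$. Therefore

$$\|u_j\|^2=\langle y,\ell\rangle\le\sum_{z\in S}|y_z|\tau_z .$$

By (9), $\|y\|_1\le\chi\|\Psi y\|\le2\chi\|u_j\|$. The heavy points thus contribute at most $24\chi\|u_j\|\log n$ to the sum.

Now let $i\notin B$ and $z\in B_i$. The vector $y-(y_z/c_i(z))c_i$ is supported on the independent set $B-z+i$, and its image under $\Psi$ is $\Psi y$. Its $\ell_1$ norm is therefore also at most $2\chi\|u_j\|$. Subtracting it from $y$ gives

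$$|y_z|\le4\chi\|u_j\|\,\frac{|c_i(z)|}{\|c_i\|_1}.$$

If $z$ is light, (10) yields $|y_z|\tau_z\le16\chi\|u_j\|\,w_i/(n\|c_i\|_1)$. Each $z\in S$ lies in some $B_i$ with $i=j$ or $i$ heavy. Summing over $z$, we obtain

$$\|u_j\|\lesssim\chi\Big(\log n+\frac{w_j}{\|c_j\|_1}\Big).\tag{11}$$

All heavy $j\notin B$ share one function $L_H$, with slope $u_H$. Put $u_H=0$ if there is no such $j$. Adding interpolation conditions cannot lower the least norm, and $\ell$ is itself an interpolant. Hence $\|u_H\|\le\|u_j\|\le\|\lambda\|$ for all $j\notin B$. By (10) and (11), for light $j\notin B$,

$$\varepsilon\|u_H\|\lesssim\sigma\log n,\qquad2\varepsilon\|u_j\|\|c_j\|_1\le m_j\lesssim\sigma n^2\tau_j\log n.\tag{12}$$

**The refit changes $q$ only slightly.** Let $v=\ell'-\ell$, which vanishes on $B$. For $j\notin B$, the function $L_j-\ell$ vanishes on $B_j$, so

$$|L_j(j)-\ell_j|=|\langle c_j,L_j-\ell\rangle|=|\langle u_j-\lambda,\hat\Psi c_j\rangle|\le2b\|c_j\|_1 .$$

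Also $m_j\le8b\|c_j\|_1$. By (10), $|v_z|\le\rho(1+\tau_z)$ for every $z$. Since $q_z=e^{-\tau_z}$ and $\rho\le1/8$,

$$G=\log\mathbb E_qe^v-\mathbb E_qv\le\mathbb E_q\big[v^2e^{|v|}\big]\lesssim n\rho^2\lesssim n^5b^2 .$$

Recall that $b\lesssim\sigma^{3/4}$. For $p_0$ large enough, it follows that

$$G\le b,\qquad n^2\Gamma\le\sigma.\tag{13}$$

In particular, Step 4 is reached.

We also have $\log\mathbb E_qe^v\ge\mathbb E_qv\ge-\rho(1+\log n)$. Hence, for light $j$,

$$\log q'_j\le-\tau_j+\rho(2+\tau_j+\log n)\le-\tfrac34\tau_j.\tag{14}$$

**Error after the second run.** Apply Lemma 3 to $\nu$, obtaining $d$ and $J$. By (2), (8) and (13),

$$J=\langle d,\ell'\rangle+\langle\xi,\hat\Psi d\rangle\le\langle d,\ell'\rangle+5\sigma\sqrt J .$$

Since $B$ is independent, $d=\sum_{j\notin B}d_jc_j$. Let $\mathcal L$ be the set of light $j\notin B$, and put $d_H=d-\sum_{j\in\mathcal L}d_jc_j$. This vector lies in $\mathbb R_0^Z\cap\ker\Psi$, and $\ell'=L_H$ on its support. Thus

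$$\langle d_H,\ell'\rangle\le\varepsilon\|u_H\|\Big(\|d\|_1+\sum_{j\in\mathcal L}|d_j|\|c_j\|_1\Big).$$

For $j\in\mathcal L$,

$$|\langle c_j,\ell'\rangle-m_j|=|\langle c_j,L_j\rangle|\le\varepsilon\|u_j\|\|c_j\|_1 .$$

Combining these estimates with $\|u_H\|\le\|u_j\|$ and the lower bound on $m_j$ in (12), we get

$$\langle d,\ell'\rangle\le\varepsilon\|u_H\|\|d\|_1+\sum_{j\in\mathcal L}m_j\big(|d_j|+d_j\big).$$

The terms with $d_j<0$ vanish, which is the purpose of the margins $m_j$. By (12),

$$J\lesssim\sigma\log n\,\Big(\sqrt J+n^2\sum_{j\in\mathcal L}\tau_jd_j^+\Big).\tag{15}$$

We split the last sum into two parts.

First take the indices with $\nu_j\le e^{-\tau_j/2}$. For light $j$ we have $\tau_j^2e^{-\tau_j/2}\lesssim e^{-5\tau_j/12}\le n^{-5}$. By Cauchy–Schwarz and Lemma 3, these indices contribute at most

$$\sqrt J\Big(\sum_{j\in\mathcal L}\tau_j^2e^{-\tau_j/2}\Big)^{1/2}\lesssim n^{-2}\sqrt J .$$

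For the remaining indices, (14) gives $\log(\nu_j/q'_j)\ge\tau_j/4>2$. Therefore

$$\tau_jd_j^+\le\tau_j\nu_j\le8\big(\nu_j\log(\nu_j/q'_j)-\nu_j+q'_j\big).$$

The expressions in parentheses are nonnegative for all indices in $Z$, and their sum is $\mathrm{KL}(\nu\|q')$. By (8) and (13), these indices contribute at most $208\Gamma\lesssim n^{-2}\sigma$.

Now (15) reads $J\lesssim\sigma\log n\,(\sqrt J+\sigma)$, so $\sqrt J\lesssim\sigma\log n$. Since $\|\Psi\nu\|\le4\varepsilon$, Lemma 3 gives

$$\|\nu-\nu^*\|_1\lesssim\sigma\log n .$$

**The safeguard.** By (7),

$$\|\tilde\nu-\nu\|_1=(\|\nu-q\|_1-b)^+\le\|\nu-\nu^*\|_1+3\sigma .$$

The triangle inequality completes the proof. ∎

**Corollary 8 (Stability).** Suppose (OPT) is feasible for both $\Psi$ and $\Psi'$, both condition numbers are at most $K$, and $\|\psi_z-\psi'_z\|\le\varepsilon$ for all $z$. Then

$$\|\nu^*(\Psi)-\nu^*(\Psi')\|_1\lesssim K\varepsilon\log n .$$

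*Proof.* The claim is trivial unless $0<K\varepsilon\le1/4$. In that case, run Algorithm 2 on $\hat\Psi=\Psi'$. Theorem 7 applies with either matrix as the true one. ∎

## 6 Finite Samples and Optimality

Call a model *normalised* if $\|f\|\le1$ and the maps $\mu\mapsto f(z,\mu)$ and $\mu\mapsto p(\cdot|z,\mu)$ are $1$-Lipschitz for each $z$.

The learner knows $f$ and $p$ and observes $N$ independent expert trajectories of a common finite length, each started from $\mu_E$. Let $\hat\nu_E$ be the empirical state-action distribution and $\hat\mu$ its state marginal. Form $\hat\Psi$ by replacing $\mu_E$ with $\hat\mu$, and $\langle f\rangle$ with $\sum_z\hat\nu_E(z)f(z,\hat\mu)$.

**Theorem 9 (Upper bound).** Consider a normalised model. Let $\zeta\in(0,1)$, put $\varepsilon=4\big(1+\sqrt{2\log(2/\zeta)}\big)/\sqrt N$, and suppose $\chi\varepsilon\le1/4$. With probability at least $1-\zeta$, Algorithm 2 terminates and

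$$\|\tilde\nu-\nu^*\|_1\lesssim\chi\log n\,\sqrt{\frac{\log(2/\zeta)}N}.$$

If $\chi\varepsilon>1/4$, every distribution satisfies this bound.

*Proof.* An average of $N$ independent vectors in the unit ball has expected distance at most $N^{-1/2}$ from its mean. By the bounded differences inequality, this distance exceeds $\varepsilon/4$ with probability at most $\zeta/2$.

Apply this to $\hat\mu$ and to $\sum_z\hat\nu_E(z)f(z,\mu_E)$. On the resulting event, the three blocks of $\hat\psi_z-\psi_z$ have norms at most $3\varepsilon/4$, $2\varepsilon/4$ and $\varepsilon/4$. Thus Assumption 1 holds, and Theorem 7 applies. ∎

**Theorem 10 (Lower bound).** Let $K\ge18$, let $M\ge2$ be an integer, and put $n=2(1+M+M^2)$. There are a normalised model with $n$ state-action pairs and a family of equilibria with $\chi\le K$ for which the following hold, with an absolute constant $c>0$.

**(a)** For every $\varepsilon>0$, every procedure based on $(\hat\Psi,\varepsilon)$ has worst-case $\ell_1$ error at least $c\min\{1,K\varepsilon\log n\}$ under Assumption 1.

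**(b)** For every estimator based on $N$ independent expert state-action pairs, there is an equilibrium in the family at which its $\ell_1$ error is at least $c\min\{1,K\log n/\sqrt N\}$ with probability at least $0.3$.

*Proof.* **The model.** Put $\gamma=9/K\le1/2$. Take $\mathcal X=\{0,1\}$ and $p(\cdot|z,\mu)=\mu$. There are three groups of actions, of sizes $1$, $M$ and $M^2$. On these groups the scalar feature equals

$$0,\qquad\gamma+\min\{|\mu(1)-\tfrac12|,\gamma/2\},\qquad2\gamma .$$

The expert chooses the first or the last group with probability $1/2$ each, and then chooses uniformly within the group. For $r\in[0,1/2]$ let $\mu_r(1)=\frac12+r\gamma$. This gives an equilibrium for the zero reward, with $\langle f\rangle=\gamma$. Write $\Psi_r$ and $\nu_r^*$ for its data and its solution.

**The condition number.** The columns of $\Psi_r$ lie on two parallel lines, one for each state. Every independent set is contained in a triple with two distinct points on one line and a third point on the other.

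Let $y$ be supported on such a triple, with coordinate sum zero and $\|\Psi_ry\|=1$. The state block gives $|y_3|\le1$. Distinct feature values differ by at least $\gamma/2$ and at most $1$, so the feature block gives $|y_2|\le4/\gamma$. Hence $\|y\|_1\le8/\gamma+2\le K$.

**Separation of the solutions.** The constraints involve only the state marginal and the action marginal. So $\nu_r^*$ is the product of $\mu_r$ and an action distribution. The latter is a Boltzmann distribution, because $0<\gamma<2\gamma$. Its group masses satisfy

$$q_0=rq_1+q_2,\qquad q_1=M^{-r}q_0^{(1-r)/2}q_2^{(1+r)/2}.$$

For $r=0$, all three masses equal $1/3$. In general $q_2\le q_0$, so

$$q_1\le M^{-r}\sqrt{q_0q_2}\le M^{-r}(1-q_1)/2 .$$

Thus $q_1\le1/(1+2M^r)$, and

$$\tfrac12\|\nu_r^*-\nu_0^*\|_1\ge\tfrac13-q_1\ge\tfrac29(1-M^{-r})\ge\tfrac19\min\{1,r\log M\}.\tag{16}$$

Note that $\log n\lesssim\log M$.

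(a) Take $r=\min\{1/2,\varepsilon/(2\gamma)\}$. Corresponding columns of $\Psi_r$ and $\Psi_0$ differ by at most $\sqrt3\,r\gamma\le\varepsilon$. The input $\hat\Psi=\Psi_0$ is consistent with both equilibria, so (16) gives the claim.

(b) Take $r=\min\{1/2,1/(4\gamma\sqrt N)\}$. The relative entropy of the sample law at $r$ with respect to that at $0$ is at most $4N(r\gamma)^2\le1/4$. By Pinsker's inequality, their total variation distance is below $0.4$.

Every test between the two laws therefore errs with probability at least $0.3$ under one of them. Apply this to the test that selects whichever of $\nu_0^*$ and $\nu_r^*$ is closer to the estimate, and use (16). ∎

## 7 Conclusion

Dual gradient descent for the average-reward maximum causal entropy problem remains valid without a spanning condition, a dual minimiser or exact statistics, provided it is stopped at the noise level. Its worst-case error then has order $\varepsilon\log(1/\varepsilon)$. Debiasing lowers the error to $O(\chi\varepsilon\log n)$, with the same order of bound on the number of gradient steps.

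For the values of $K$ and $n$ in Theorem 10, consider normalised models with $\chi\le K$ and $N$ independent samples. The minimax $\ell_1$ error at confidence $3/4$ is

$$\Theta\Big(\min\Big\{1,\ \frac{K\log n}{\sqrt N}\Big\}\Big).$$
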